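\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\algtext*{EndFor}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\title{The Exact Minimax Complexity of Minimizing\\ Sums of Smooth and Nonsmooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
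We consider minimizing a sum of convex terms plus a proximable regularizer. Each term has its own first-order oracle and may be smooth, Lipschitz, $(\beta,0)$-H\"older smooth, or any combination of these. For every finite schedule of oracle calls, we determine the minimax error exactly, as the value of an explicit convex program. A solution of this program yields an optimal fixed-step method, and its dual yields instances that are hard for all span methods at once. In particular, we obtain exactly optimal methods for smooth-plus-nonsmooth minimization, for gradient sliding, and for incremental minimization. For $P$ cyclic passes over $m$ smooth terms, we find the leading constant in closed form. It improves on the best full-gradient method by a factor of $2$ when $m=2$ and by a factor tending to $96/\pi^2$ as $m$ grows.
\end{abstract}

\section{Introduction}
Many large-scale convex problems are built from pieces of different regularity,
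\begin{equation}\label{eq:problem}
F_\star=\min_{x\in\R^d}F(x),\qquad F:=f_1+\dots+f_m+r,
\end{equation}
where each $f_k$ is accessed through subgradients and $r$ is a simple regularizer or constraint. The basic example is a smooth term plus a nonsmooth one. We ask for the smallest error that can be guaranteed with a given pattern of oracle calls, from a point within distance $D$ of a minimizer.

For a single term, the answer is known in several cases. Performance Estimation Problems (PEPs)~\cite{DT14,THG17} led to the Optimized Gradient Method~\cite{KF16}, which Drori~\cite{Drori17} proved exactly optimal for $L$-smooth functions. OptISTA~\cite{JDR} plays the same role in the presence of $r$. For $M$-Lipschitz functions and $N$ calls, the exact error is $MD/\sqrt{N+1}$~\cite{DT16,DT20}.

Our starting point is the work of Zoll and Grimmer~\cite{ZG}, who extended PEPs to \emph{inexactly smooth} convex functions, those with
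\begin{equation}\label{eq:inexact}
f(y)\le f(x)+\inner{g}{y-x}+\frac{L(\delta)}{2}\|y-x\|^2+\delta\qquad\forall x,y,\ g\in\partial f(x),\ \delta\ge0 .
\end{equation}
For $(\beta,0)$-H\"older smooth functions, whose subgradients differ by at most $\beta$, they found the exact error $\beta D/\sqrt{2(N+1)}$. There, as in the smooth case, strong duality holds: the minimax value over methods equals the maximin value over instances. They treat a smooth term plus a nonsmooth one by merging the two into a single bound~\eqref{eq:inexact}, for which their interpolation theory is tight up to a constant factor.

Other results on sums are also optimal up to constants. These include universal methods for heterogeneous sums~\cite{Grimmer24}, sliding methods that call different terms at different frequencies~\cite{Lan16,LO22,WOZL}, and lower bounds for finite sums~\cite{WS16}. To our knowledge, no exact finite-horizon theory was available for terms with separate subgradient oracles.

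The new difficulty is that linear functions can be traded between the terms without changing $F$. This freedom turns out to describe the worst case completely. In our hard instances, each newly revealed coordinate leaves a permanent \emph{tilt} in every term, and these tilts sum to zero. The Lagrange multipliers of the zero-sum constraints give the averaging weights of an optimal method.

\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{Exact Minimax Theory.} Theorem~\ref{thm:main} identifies the minimax error of~\eqref{eq:problem} with the value of a convex program, for any number of terms and any finite schedule. Strong duality always holds. The lower bound only needs $r$ to be the indicator of a Euclidean ball, and it applies to all deterministic methods.
\item \textbf{Algorithm Design.} Algorithm~\ref{alg:main} attains this value with fixed steps. Each term follows its own sequence of query points, and all of these sequences end at the same output.
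\item \textbf{Explicit Rates.} Section~\ref{sec:one} recovers the known single-term values. Theorem~\ref{thm:cyclic} gives the sharp constant for cyclic passes over smooth terms.
\end{itemize}

Three limits of scope should be noted. The schedule is fixed in advance, so adaptive or random orders of calls are not covered. H\"older exponents strictly between $0$ and $1$ are not covered either. Finally, if $r=0$ is imposed, our upper bound remains valid but need not be exact. Corollary~\ref{cor:free} shows that the loss is of second order whenever some term is nonsmooth.

\section{Preliminaries and Certificates for a Single Term}
Section~\ref{sec:model} fixes the oracle model. Section~\ref{sec:cert} collects the inequalities available for one term into a single object.

\subsection{Problems, Schedules, and Methods}\label{sec:model}
Each term comes with constants $L_k,\beta_k,M_k\in(0,\infty]$, at least one of which is finite. Write $\eta_k=1/L_k$. We require $f_k\colon\R^d\to\R$ to satisfy, for all $g_x\in\partial f_k(x)$ and $g_y\in\partial f_k(y)$,
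\begin{equation}\label{eq:class}
f_k(y)\ge f_k(x)+\inner{g_x}{y-x}+\frac{\eta_k}{2}\|g_x-g_y\|^2,\qquad \|g_x-g_y\|\le\beta_k,\qquad \|g_x\|\le M_k ,
\end{equation}
and to be convex. That is, $f_k$ is $L_k$-smooth, $(\beta_k,0)$-H\"older smooth, and $M_k$-Lipschitz, where an infinite constant imposes nothing. By the cocoercive characterization in~\cite[Section 2]{ZG}, the first two conditions describe the inexactly smooth classes whose reciprocal $1/L(\delta)=\eta_k+2\delta/\beta_k^2$ is affine.

An instance consists of such terms in any dimension, a subgradient oracle for each, a closed convex proper $r$, and a point $x_0$ within distance $D>0$ of a minimizer of $F$. Denote this family by $\mathtt P$.

A \emph{schedule} is a list of sets $S_0,\dots,S_{N-1}$ with union $\{1,\dots,m\}$. In round $n$, a method picks a point $x^k_n\in\R^d$ for each $k\in S_n$. It then receives $f_k(x_n^k)$ and $g_n^k\in\partial f_k(x^k_n)$. After the last round it outputs $x_N$. Proximal steps on $r$ are free. Taking every $S_n=\{1,\dots,m\}$ models full evaluations, while singletons model sliding and incremental methods.

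A \emph{span method} keeps its queries, its proximal arguments, and its output in $x_0$ plus the span of the subgradients and proximal residuals obtained so far. Its coefficients may be adaptive or random. Denote these methods by $\mathtt A_{\rm span}$. A \emph{fixed-step} method is one whose coefficients are set in advance.

\subsection{Certificates}\label{sec:cert}
We consider one term and drop the index $k$. Let $\I=\{n:k\in S_n\}\cup\{N\}$. The following multipliers are of the kind used in dual PEPs, and we keep the letters $\lambda,t$ of~\cite{ZG}.

\begin{definition}
A certificate consists of nonnegative numbers $\lambda_j$, $t_{-1,j}$ for $j\in\I$ and $\lambda_{i,j}$, $t_{i,j}$ for $i<j$ in $\I$, such that
\[
\sum_{j}\lambda_j=1,\qquad \Lambda_j:=\lambda_j+\sum_{i<j}\lambda_{i,j}\ \text{ equals }\ \sum_{l>j}\lambda_{j,l}\quad\text{for all }j\ne N .
\]
We require $t_{i,j}=0$ for $i\ge0$ if $\beta=\infty$, and $t_{-1,j}=0$ if $M=\infty$. Its tolerance is
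\[
\delta=\frac{\beta^2}{2}\sum_{0\le i<j}t_{i,j}+\frac{M^2}{2}\sum_jt_{-1,j},\qquad\text{where }\infty\cdot0=0 .
\]
\end{definition}

Multipliers with any other indices are zero. One may view $\lambda$ as a unit flow that enters at each $j$ in amount $\lambda_j$ and travels forward to $N$. With $\tau_n=\sum_{j\le n}\lambda_j$, conservation gives
\begin{equation}\label{eq:cut}
\Lambda_N=1,\qquad \Lambda_n\le\sum_{i\le n<j}\lambda_{i,j}=\tau_n\quad(n<N).
\end{equation}
The \emph{chain flow} sends $\tau_n$ from each $n\in\I\setminus\{N\}$ to the next element of $\I$.

A certificate defines weights and a positive semidefinite form
\[
\mu_{i,j}=\mu_{j,i}=\eta(\lambda_{i,j}+\lambda_i\lambda_j)+t_{i,j}\quad(i<j),\qquad
\E(g,g')=\sum_{-1\le i<j\le N}\mu_{i,j}\inner{g_i-g_j}{g'_i-g'_j}.
\]
The form acts on sequences of scalars or of vectors, whose entry at $-1$ is always zero. We write $\E(g)=\E(g,g)$.

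\begin{lemma}\label{lem:cert}
For any certificate, any points $u$ and $x_j$, and any $g_j\in\partial f(x_j)$ $(j\in\I)$,
\[
f(x_N)-f(u)\le\sum_{j\in\I}\Big\langle g_j,\ \Lambda_jx_j-\sum_{i<j}\lambda_{i,j}x_i-\lambda_ju\Big\rangle-\frac12\E(g)+\delta .
\]
\end{lemma}
\begin{proof}
Let $g_u\in\partial f(u)$. By~\eqref{eq:class},
\begin{align*}
f(x_j)-f(x_i)&\le\inner{g_j}{x_j-x_i}-\tfrac\eta2\|g_j-g_i\|^2,\\
f(x_j)-f(u)&\le\inner{g_j}{x_j-u}-\tfrac\eta2\|g_j-g_u\|^2 .
\end{align*}
Sum these with weights $\lambda_{i,j}$ and $\lambda_j$. The left sides total $f(x_N)-f(u)$. Since a second moment dominates the variance, $\sum_j\lambda_j\|g_j-g_u\|^2\ge\sum_{i<j}\lambda_i\lambda_j\|g_i-g_j\|^2$. Finally, add $0\le\delta-\frac12\sum_{-1\le i<j}t_{i,j}\|g_i-g_j\|^2$.
\end{proof}

We will test certificates on very simple sequences. For $0\le n\le N$, the \emph{step sequence} $\phi^n(\gamma,c)$ has entries $0$ for $j<n$, $\gamma$ for $j=n$, and $c$ for $j>n$. It describes one coordinate of the subgradients: the coordinate appears in round $n$ with size $\gamma$ and then persists as a tilt $c$. Set
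\[
A_n=\sum_{i<n}\mu_{i,n},\qquad B_n=\sum_{j>n}\mu_{n,j},\qquad C_n=\sum_{i<n<j}\mu_{i,j},
\]
where $i=-1$ is included. For $\phi=\phi^n(\gamma,c)$, define
\begin{equation}\label{eq:q}
q_n(\gamma,c):=2\sum_j\lambda_j\phi_j-\E(\phi)=2\lambda_n\gamma+2(1-\tau_n)c-A_n\gamma^2-B_n(\gamma-c)^2-C_nc^2 .
\end{equation}
This is concave in $(\gamma,c)$. It is convex in the certificate, because
\begin{equation}\label{eq:var}
\sum_{i<j}\lambda_i\lambda_j(\phi_i-\phi_j)^2=\sum_j\lambda_j\phi_j^2-\Big(\sum_j\lambda_j\phi_j\Big)^2 .
\end{equation}

\section{Exact Minimax Theory}
This section states the main result and proves its lower bounds. Choose one certificate per term, marked by a superscript $k$. The terms interact only through the cone
\[
\Cone=\Big\{(\gamma,c)\in\R^m\times\R^m:\ \sum_kc^k=0,\quad\gamma^k\ge\max\{0,c^k\}\ \ \forall k\Big\}.
\]
Define
\begin{equation}\label{eq:R}
K_n=\sup_{(\gamma,c)\in\Cone}\ \sum_{k=1}^mq^k_n(\gamma^k,c^k),\qquad
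\Risk=\min_{\text{certificates}}\ \Big\{\frac{D^2}{2}\max_{0\le n\le N}K_n+\sum_{k=1}^m\delta^k\Big\}.
\end{equation}
By~\eqref{eq:var}, this is a convex program. Its value is the exact minimax error.

\begin{theorem}\label{thm:main}
Fix any constants $L_k,\beta_k,M_k,D$ and any schedule as in Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] A fixed-step method with at most $N+1$ proximal steps guarantees $F(x_N)-F_\star\le\Risk$ on every instance in $\mathtt P$.
\item[(b)] For every $\eps>0$, there is one instance in $\R^{N+1}$ on which every span method has $F(x_N)-F_\star\ge\Risk-\eps$. Its $r$ is the indicator of the ball of radius $D$ about $x_0$.
\item[(c)] Let $d\ge N+2+\sum_n|S_n|$ and $\eps>0$. Every deterministic method has $F(x_N)-F_\star\ge\Risk-\eps$ on some instance in $\R^d$ in which $r$ is the indicator of that ball.
\end{enumerate}
In particular, strong duality holds:
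\[
\min_{\mathtt A_{\rm span}}\ \sup_{\mathtt P}\ \big(F(x_N)-F_\star\big)\;=\;\Risk\;=\;\sup_{\mathtt P}\ \inf_{\mathtt A_{\rm span}}\ \big(F(x_N)-F_\star\big).
\]
\end{theorem}

A nonsmooth term can imitate the ball constraint at little cost. This transfers the result to the unconstrained setting of~\cite{ZG}, with an error of order $\Risk^2$. The proof is deferred to Appendix~\ref{app:free}.

\begin{corollary}\label{cor:free}
Suppose $L_m=\infty$, and let $G=\min\{\beta_m/2,M_m\}$. Over the instances with $r=0$, the minimax and maximin errors both lie between $\Risk/\big(1+\frac{2\Risk}{GD}\big)$ and $\Risk$.
\end{corollary}

The inequalities defining $\Cone$ are needed for the lower bound, where they stop an oracle from revealing coordinates early. The algorithm instead needs stationarity without these inequalities. The next result reconciles the two requirements and is the main step of the argument.

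\begin{proposition}\label{prop:structure}
The minimum in~\eqref{eq:R} is finite and attained. Moreover, there are optimal certificates, points $(\gamma_n,c_n)\in\Cone$, and numbers $1\ge\xi_0\ge\dots\ge\xi_N=0$ such that, for every term and every $n$,
\begin{equation}\label{eq:stat}
A_n\gamma_n+B_n(\gamma_n-c_n)=\lambda_n,\qquad C_nc_n-B_n(\gamma_n-c_n)=1-\tau_n-\xi_n,
\end{equation}
and such that $A_n=0$ whenever $\Lambda_n=0$.
\end{proposition}

Equations~\eqref{eq:stat} say that $(\gamma^k_n,c^k_n)$ maximizes $q^k_n(\gamma,c)-2\xi_nc$ over all of $\R^2$. Hence $(\gamma_n,c_n)$ attains $K_n$. It also follows that
\begin{equation}\label{eq:sdp}
\Risk=\begin{cases}
\min&\frac12D^2s+\sum_k\delta^k\\
\text{s.t.}&q_n^k(\gamma,c)-2\xi_nc\le\kappa^k_n\qquad\forall(\gamma,c)\in\R^2,\ \forall k,n,\\
&\sum_k\kappa_n^k\le s\qquad\forall n,
\end{cases}
\end{equation}
where the variables are the certificates and $\xi,\kappa,s$. Indeed, the constraints imply $K_n\le s$, and the proposition supplies a feasible point of value $\Risk$. By~\eqref{eq:var} and a Schur complement, each quantified constraint is a $4\times4$ linear matrix inequality. So $\Risk$ is computed by one semidefinite program.

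\subsection{Proof of Proposition~\ref{prop:structure}}
\paragraph{Existence.}
For each term, put $\lambda_j=\frac12$ at $j=\min\I$ and at $j=N$, use the chain flow, and set every permitted $t_{i,j}$ to one. Then $q_n-2c$ is bounded above for $n<N$, and so is $q_N$. Thus $\Risk<\infty$. The objective of~\eqref{eq:R} is lower semicontinuous with bounded sublevel sets, so its minimizers form a nonempty compact set. Among them, choose one maximizing the \emph{length}
\[
\sum_k\ \sum_{-1\le i<j}(j-i-1)\big(\lambda^k_{i,j}+t^k_{i,j}\big).
\]

For $n=N$ we have $B_N=C_N=1-\tau_N=0$. Take $c_N=0$, $\xi_N=0$, and $\gamma_N=\lambda_N/A_N$. If $A_N=0$, finiteness of $K_N$ forces $\lambda_N=0$, and we take $\gamma_N=0$.

\paragraph{Optimality conditions.}
Fix $n<N$ and drop it from the subscripts. A concave quadratic that is bounded above on a polyhedron attains its supremum. So $K_n$ is attained at some $(\gamma,c)\in\Cone$. There are a common multiplier $\xi$ and, for each term, multipliers $\nu_1,\nu_2\ge0$ with
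\begin{equation}\label{eq:kkt}
\begin{gathered}
A\gamma+B(\gamma-c)=\lambda+\nu_1+\nu_2,\qquad Cc-B(\gamma-c)=1-\tau-\xi-\nu_1,\\
\nu_1(\gamma-c)=\nu_2\gamma=0 .
\end{gathered}
\end{equation}
By concavity, these conditions are also sufficient for optimality. If $\gamma=c=0$, the first equation gives $\nu_1=\nu_2=0$. Therefore
\[
\nu_1>0\ \Longrightarrow\ \gamma=c>0,\ \nu_2=0,\qquad\qquad \nu_2>0\ \Longrightarrow\ \gamma=0>c,\ \nu_1=0 .
\]
Some term has $c\le0$, and for it $\xi=1-\tau+B(\gamma-c)-Cc\ge0$. Some term has $c\ge0$, and for it the two equations add up to $\xi=1-\tau+\lambda-A\gamma-Cc\le1$. Hence $0\le\xi\le1$.

\paragraph{Rerouting.}
Fix a term. If $n\notin\I$, then $A=B=\lambda=0$, so $\nu_1=\nu_2=0$. Suppose $n\in\I$ and let $i_0=\min\I$. Consider three modifications of the certificate by a small $\epsilon>0$.
\begin{enumerate}
\item[(M1)] If $t_{i,n}>0$ for some $i\ge-1$, shift $\epsilon$ from $t_{i,n}$ to $t_{i,N}$.
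\item[(M2)] If $n>i_0$ and $t_{n,j}>0$ for some $j$, shift $\epsilon$ from $t_{n,j}$ to $t_{i_0,j}$.
\item[(M3)] If $\lambda_{i,n}>0$ for some $i$, pick $j$ with $\lambda_{n,j}>0$. Subtract $\epsilon$ from both and add $\epsilon$ to $\lambda_{i,j}$.
\end{enumerate}
They change $(A,B,C)$ by $\epsilon(-1,0,1)$, $\epsilon(0,-1,1)$, and $\eta\epsilon(-1,-1,1)$, respectively. Each produces a certificate with the same $\lambda_j$ and $\delta$ and with strictly larger length.

A step sequence $\phi^{l}$ is constant on $\{j\ge n\}$ if $l<n$, and it vanishes on $\{j\le n\}$ if $l>n$. In either case, none of the modifications decreases $\E(\phi^{l})$. So none increases $K_{l}$ for $l\ne n$. By our choice of certificates, \emph{every available modification must strictly increase $K_n$.}

Suppose $\nu_1>0$, so that $\gamma=c>0$. After (M1) or (M3), the value $q_n(\gamma,c)$ is unchanged and~\eqref{eq:kkt} still holds with a slightly adjusted $\nu_1$. Thus $K_n$ is unchanged, so neither modification is available. It follows that $A=\eta\lambda(\tau-\lambda)$. Now $A\gamma=\lambda+\nu_1>\lambda$ gives $\eta(\tau-\lambda)c>1$. Since $C\ge\eta(\tau-\lambda)(1-\tau)$, we get $Cc\ge1-\tau$. This contradicts $Cc=1-\tau-\xi-\nu_1$.

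Suppose $\nu_2>0$, so that $\gamma=0>c$. Then~\eqref{eq:kkt} and $\xi\le1$ give
\[
B|c|>\lambda,\qquad (B+C)|c|\le\tau .
\]
If $n=i_0$, then $\tau=\lambda$, which is impossible. Let $n>i_0$. After (M2) or (M3), the value $q_n(\gamma,c)$ is unchanged and~\eqref{eq:kkt} holds with a slightly adjusted $\nu_2$. So neither is available, and $B=\eta\lambda(2-\tau)$. Hence $\lambda>0$ and $\eta(2-\tau)|c|>1$. But~\eqref{eq:cut} gives $B+C\ge\eta\tau(2-\tau)$, so $(B+C)|c|>\tau$, a contradiction. This proves~\eqref{eq:stat}.

Suppose $\Lambda_n=0$ but $A>0$. Then $\lambda=0$ and (M1) is available. Both summands on the left of the first equation in~\eqref{eq:stat} are nonnegative, so $\gamma=0$ and $Bc=0$. Consider the maximum of $q_n-2\xi c$ over $\R^2$. If $c=0$, then $\xi=1-\tau$, and this maximum is zero both before and after (M1). If $B=0$, it equals $\max_{y}\{2(1-\tau-\xi)y-Cy^2\}$, which (M1) does not increase. The sum of these maxima over the terms equals $K_n$ before the modification and bounds $K_n$ after it. So $K_n$ does not increase, a contradiction.

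\paragraph{Monotonicity.}
Let $n<N$. Since $c_n$ and $c_{n+1}$ both sum to zero, some term has $c_n\le c_{n+1}$. For this term, set $W=B_n+C_n=A_{n+1}+C_{n+1}$. Using~\eqref{eq:stat}, $\gamma_n\ge0$, and $\gamma_{n+1}\ge c_{n+1}$,
\begin{align*}
\xi_n=1-\tau_n-Wc_n+B_n\gamma_n&\ge1-\tau_n-Wc_{n+1}\\
&\ge1-\tau_n-A_{n+1}\gamma_{n+1}-C_{n+1}c_{n+1}=\xi_{n+1}.
\end{align*}
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{sec:lower}
Each hard term will be a smoothed maximum of affine functions, as in Drori~\cite{Drori17} and Drori and Taylor~\cite{DT22}. The new ingredient is the coupling of the terms by tilts.

\paragraph{A family of instances.}
Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$, let $V_n=\operatorname{span}\{e_0,\dots,e_{n-1}\}$, and let $x_0=0$. Choose $w_n>0$ and $(\gamma_n,c_n)\in\Cone$ for $0\le n\le N$. For each term, write $\phi^n=\phi^n(\gamma_n,c_n)$ and define, for $j\in\I$,
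\[
g_j=\sum_{n=0}^N\sqrt{w_n}\,\phi^n_j\,e_n,\qquad b_j=\eta\sum_{n\in\I,\ j\le n<N}w_n\gamma_n(\gamma_n-c_n).
\]
Every summand of $b_j$ is nonnegative, by the definition of $\Cone$. Call the choice \emph{admissible} if, for every term and all $i,j\in\I$,
\begin{equation}\label{eq:adm}
\sum_nw_n\le D^2,\qquad\sum_nw_n(\phi^n_i-\phi_j^n)^2\le\beta^2,\qquad\sum_nw_n(\phi^n_j)^2\le M^2 .
\end{equation}
For a probability vector $\alpha$ on $\I$, let $g(\alpha)=\sum_j\alpha_jg_j$, and define the term by
\begin{equation}\label{eq:hard}
f(x)=\max_\alpha\Big\{\inner{g(\alpha)}{x}+\sum_j\alpha_jb_j-\frac\eta2\|g(\alpha)\|^2\Big\}.
\end{equation}
This is the conjugate of $\frac\eta2\|\cdot\|^2$ plus a polyhedral convex function with domain $\operatorname{conv}\{g_j\}$. So $f$ is convex and $L$-smooth, and its subgradients lie in $\operatorname{conv}\{g_j\}$. For admissible choices, it therefore satisfies~\eqref{eq:class}.

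\paragraph{Each round reveals one coordinate.}
Let $n\in\I\setminus\{N\}$ and $x\in V_n$. Let $\alpha$ be optimal in~\eqref{eq:hard} among vectors supported on $\{j\le n\}$. The partial derivatives of the objective there are $\partial_j=\inner{g_j}{x-\eta g(\alpha)}+b_j$. For $j>n$, the vector $g_j-g_n$ is orthogonal to $V_n$, while $g(\alpha)\in V_{n+1}$. Hence
\[
\partial_j-\partial_n=\alpha_n\eta w_n\gamma_n(\gamma_n-c_n)+b_j-b_n\le(\alpha_n-1)\,\eta w_n\gamma_n(\gamma_n-c_n)\le0 .
\]
So $\alpha$ is globally optimal, and $g(\alpha)\in\partial f(x)\cap V_{n+1}$. Let the oracle return this subgradient, using the least such $n$ for each $x$, and let it be arbitrary elsewhere. Projection onto a ball about $0$ preserves every $V_n$. By induction, each span method queries in $V_n$ during round $n$ and outputs a point of $V_N$.

\paragraph{The error.}
Let $u=-\sum_n\sqrt{w_n}e_n$, which lies in the ball. The tilts sum to zero, so $\sum_kg_N^k$ is orthogonal to $V_N$. Concentrating $\alpha$ at $N$ in~\eqref{eq:hard} gives $\sum_kf_k(x)\ge-\sum_k\frac{\eta_k}2\|g_N^k\|^2$ for all $x\in V_N$.

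Now consider one term. Given a probability vector $\lambda$ on $\I$, let $q_n[\lambda]$ be the function~\eqref{eq:q} for the chain flow and $t=0$, and let $\bar\phi^n=\sum_j\lambda_j\phi_j^n$. By~\eqref{eq:var}, this certificate has
\[
\E(\phi^n)=\eta\Big[(\phi_N^n)^2-(\bar\phi^n)^2+2\tau_n\gamma_n(\gamma_n-c_n)\,1_{n\in\I\setminus\{N\}}\Big].
\]
Multiplying by $w_n$ and summing gives $\sum_nw_n\E(\phi^n)=\eta\|g_N\|^2-\eta\|g(\lambda)\|^2+2\sum_j\lambda_jb_j$. Also $\sum_nw_n\bar\phi^n=-\inner{g(\lambda)}{u}$. Evaluating~\eqref{eq:hard} at $u$, we conclude that
\begin{equation}\label{eq:gap}
\inf_{x\in V_N}\sum_kf_k(x)-\sum_kf_k(u)\ \ge\ \min_{\lambda^1,\dots,\lambda^m}\Phi,\qquad
\Phi:=\frac12\sum_{n=0}^Nw_n\sum_kq^k_n[\lambda^k](\gamma_n^k,c_n^k).
\end{equation}

\paragraph{Duality.}
Use the coordinates $(w_n,w_n\gamma_n,w_nc_n)$. Since perspectives preserve convexity, the admissible set is convex and $\Phi$ is concave in these coordinates. Also, $\Phi$ is convex in $(\lambda^k)_k$, which ranges over a compact convex set, and $\Phi$ is continuous. By Sion's minimax theorem~\cite{Sion},
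\[
v:=\sup_{\text{admissible}}\ \min_\lambda\Phi=\min_\lambda\ \sup_{\text{admissible}}\Phi .
\]
We claim that $v\ge\Risk$. Assume $v<\infty$ and fix a minimizing $\lambda$. The constraints~\eqref{eq:adm} hold strictly when $w$ is small and $\gamma=c=0$. Hence those with finite right sides have nonnegative Lagrange multipliers~\cite[Theorem 28.2]{Rock}, which we call $s/2$, $t^k_{i,j}/2$, and $t^k_{-1,j}/2$. Together with $\lambda$ and the chain flows, they form certificates for which
\[
\frac12D^2s+\sum_k\delta^k+\frac12\sum_nw_n\Big(\sum_kq_n^k(\gamma^k_n,c_n^k)-s\Big)\le v\qquad\forall w_n>0,\ (\gamma_n,c_n)\in\Cone .
\]
Letting one $w_n\to\infty$ shows that $K_n\le s$. Letting all $w_n\to0$ then gives $\Risk\le v$. With~\eqref{eq:gap}, this proves (b).

\paragraph{Deterministic methods.}
We use the classical resisting oracle~\cite{NY}. Present the terms $f_k(U^Tx)$, where $U\in\R^{d\times(N+1)}$ has orthonormal columns. After seeing the queries of round $n$, choose $Ue_n$ orthogonal to the earlier columns and to all queries so far. Choose $Ue_N$ in the same way, and orthogonal to the output as well. The bound on $d$ makes these choices possible. Each query $x$ of round $n$ has $U^Tx\in V_n$, so its answer involves only columns already chosen. The output has $U^Tx_N\in V_N$, and $\|Uu\|\le D$. Thus~\eqref{eq:gap} proves (c).\qed

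\section{Exactly Optimal Algorithm Design}
We now turn Proposition~\ref{prop:structure} into a method. Reading stepsizes off dual multipliers so that all cross terms cancel is the idea of the constructive approach~\cite{DT20}; see also the triangular completion in~\cite{GJP}. For sums, we must also make the separate query sequences meet at the end. Section~\ref{sec:alg} gives the method, and Sections~\ref{sec:one} and~\ref{sec:cyclic} evaluate its guarantee in special cases.

\subsection{An Optimal Method for Every Schedule}\label{sec:alg}
Take the data of Proposition~\ref{prop:structure}. They depend only on the constants and the schedule, and the certificates can be found by maximizing length over the solutions of~\eqref{eq:sdp}. Let $\phi^{k,n}=\phi^n(\gamma_n^k,c_n^k)$ and $\xi_{-1}=1$, and define
\begin{gather*}
J^k_{j,n}=\sum_{i\ne j}\mu^k_{i,j}\big(\phi^{k,n}_j-\phi^{k,n}_i\big),\qquad
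\Gamma_{l,n}=\sum_k\E^k\big(\phi^{k,l},\phi^{k,n}\big),\\
s=\max_nK_n,\qquad a_n=\xi_{n-1}-\xi_n,\qquad\rho_n=s-\Gamma_{n,n+1}.
\end{gather*}
The numbers $a_0,\dots,a_N$ are nonnegative and sum to one. We have $s>0$, since some $\lambda_n^k$ is positive. Equations~\eqref{eq:stat} become
\begin{equation}\label{eq:J}
J^k_{n,n}=\lambda^k_n,\qquad\sum_{j>n}J^k_{j,n}=1-\tau_n^k-\xi_n .
\end{equation}
Hence $\Gamma_{n,n}=\sum_k\big(\lambda^k_n\gamma^k_n+(1-\tau_n^k)c^k_n\big)$, and~\eqref{eq:q} gives $\Gamma_{n,n}=K_n\le s$. Consequently,
\[
2\rho_n\ge\sum_k\E^k\big(\phi^{k,n+1}-\phi^{k,n}\big)\ge0 .
\]

\begin{algorithm}[ht]
\caption{Minimax Optimal Method for Sums}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $x_0$, the schedule, and the coefficients above
\State \textbf{Initialize:} $z_0=\prox_{(a_0/s)r}(x_0)$
\For{$n=0,\dots,N-1$}
\For{$k\in S_n$}
\State $x^k_n=\dfrac{1}{\Lambda_n^k}\Big(\sum_{i<n}\lambda^k_{i,n}x_i^k+\lambda_n^kz_n+\sum_{l<n}J^k_{n,l}(z_l-z_{l+1})\Big)$
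\State obtain $g_n^k\in\partial f_k(x^k_n)$
\EndFor
\State $p_n=\sum_k\sum_{j\le n}\big(J^k_{j,n}-J^k_{j,n+1}\big)g^k_j+\sum_{l<n}\big(\Gamma_{l,n+1}-\Gamma_{l,n}\big)(z_l-z_{l+1})$
\State $z_{n+1}=\prox_{(a_{n+1}/\rho_n)r}\big(z_n-p_n/\rho_n\big)$
\EndFor
\State \textbf{Output:} $x_N=\sum_{n=0}^Na_nz_n$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, points and subgradients at unscheduled indices have coefficient zero. A proximal step of size zero is the identity. If $\Lambda^k_n=0$, we set $x^k_n=z_n$. If $\rho_n=0$, we set $z_{n+1}=z_n$. In that case $J^k_{j,n+1}=J^k_{j,n}$ and $\Gamma_{l,n+1}=\Gamma_{l,n}$ for all $k,j,l$. So $p_n=0$, and $a_{n+1}=0$ by~\eqref{eq:J}.

\begin{theorem}\label{thm:upper}
For any terms satisfying~\eqref{eq:class}, any closed convex proper $r$, and any $u\in\operatorname{dom}r$, Algorithm~\ref{alg:main} has
\[
F(x_N)-F(u)\le\frac s2\|x_0-u\|^2+\sum_k\delta^k .
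\]
Taking $u$ to be a minimizer with $\|x_0-u\|\le D$ gives Theorem~\ref{thm:main}(a).
\end{theorem}
\begin{proof}
Set $z_{N+1}=u$ and $\Delta_n=z_n-z_{n+1}$ for $0\le n\le N$.

\emph{The sequences meet.} Fix a term. For $j\in\I\setminus\{N\}$,
\begin{equation}\label{eq:query}
\Lambda_jx^k_j-\sum_{i<j}\lambda_{i,j}x^k_i=\lambda_jz_j+\sum_{n<j}J_{j,n}\Delta_n .
\end{equation}
This holds even if $\Lambda_j=0$, since then $A_j=0$ and so $J_{j,n}=0$ for $n<j$. Define $x_N^k$ by~\eqref{eq:query} with $j=N$, and sum~\eqref{eq:query} over $j\in\I$. By flow conservation, the left sides total $x_N^k$. On the right, use $\sum_j\lambda_jz_j=z_0-\sum_{n<N}(1-\tau_n)\Delta_n$ and~\eqref{eq:J}. This gives
\[
x_N^k=z_0-\sum_{n<N}\xi_n\Delta_n=\sum_{n=0}^Na_nz_n=x_N .
\]

\emph{The terms $f_k$.} Pick any $g_N\in\partial f_k(x_N)$, and let $g^\circ_j=\sum_n\phi^{k,n}_j\Delta_n$. Since $\E(g-g^\circ)\ge0$,
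\[
-\frac12\E(g)\le-\E(g,g^\circ)+\frac12\E(g^\circ)=-\sum_{j\in\I}\Big\langle g_j,\sum_nJ_{j,n}\Delta_n\Big\rangle+\frac12\E(g^\circ).
\]
Insert this and~\eqref{eq:query} into Lemma~\ref{lem:cert}. As $z_j-u=\sum_{n\ge j}\Delta_n$ and $J_{j,j}=\lambda_j$, the vector paired with $g_j$ is $\sum_{n>j}(\lambda_j-J_{j,n})\Delta_n$. Summing over the terms yields
\begin{equation}\label{eq:terms}
\sum_k\big(f_k(x_N)-f_k(u)\big)\le\sum_{n=0}^N\Big(\inner{v_n}{\Delta_n}+\frac{\Gamma_{n,n}}2\|\Delta_n\|^2\Big)+\sum_k\delta^k,
\end{equation}
where
\[
v_n=\sum_k\sum_{j<n}\big(\lambda^k_j-J^k_{j,n}\big)g_j^k+\sum_{l<n}\Gamma_{l,n}\Delta_l .
\]
Note that $v_0=0$ and $v_{n+1}-v_n=p_n+\Gamma_{n,n+1}\Delta_n$.

\emph{The term $r$.} Let $h_0=s(x_0-z_0)$ and $h_{n+1}=\rho_n\Delta_n-p_n$ for $n<N$. The proximal steps ensure that $h_n\in a_n\partial r(z_n)$ when $a_n>0$, and that $h_n=0$ otherwise. By convexity,
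\begin{equation}\label{eq:rterm}
r(x_N)-r(u)\le\sum_{n=0}^N\inner{h_n}{z_n-u}=\sum_{n=0}^N\Big\langle\sum_{l\le n}h_l,\ \Delta_n\Big\rangle .
\end{equation}
Since $v_{n+1}-v_n+h_{n+1}=s\Delta_n$, we have $v_n+\sum_{l\le n}h_l=s(x_0-z_n)$ for all $n$. Add~\eqref{eq:terms} and~\eqref{eq:rterm}, and use $\Gamma_{n,n}\le s$:
\begin{align*}
F(x_N)-F(u)-\sum_k\delta^k&\le\frac s2\sum_{n=0}^N\Big(2\inner{x_0-z_n}{\Delta_n}+\|\Delta_n\|^2\Big)\\
&=\frac s2\Big(\|x_0-u\|^2-\|x_0-z_0\|^2\Big).\qedhere
\end{align*}
\end{proof}

For example, take one smooth term and one Lipschitz or $(\beta,0)$-H\"older smooth term. Then Algorithm~\ref{alg:main} is an exactly optimal sliding method for any prescribed inner loop lengths. If both terms are called in every round, its guarantee is at least as good as that of any span method using only subgradients of the sum.

\subsection{Recovering the Single-Term Values}\label{sec:one}
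Let $m=1$, with a call in every round. Then $c=0$ on $\Cone$, so $K_n=\lambda_n^2/(A_n+B_n)$.

Suppose only $\beta$ is finite. The constraints $K_n\le s$ give $2s\sum t_{i,j}\ge\sum_n\lambda_n^2\ge1/(N+1)$, with equality for uniform multipliers. Optimizing over $s$ gives $\Risk=\beta D/\sqrt{2(N+1)}$. This is the value from~\cite{ZG}, now for an arbitrary $r$. If only $M$ is finite, the same computation gives $MD/\sqrt{N+1}$.

Suppose only $L$ is finite. Then $L(A_n+B_n)=2\Lambda_n-\lambda_n^2$ for $n<N$, and $LA_N=1-\lambda_N^2$. By~\eqref{eq:cut}, the chain flow is best, and the constraints read
\[
\max\Big\{\max_{n<N}\frac{\lambda_n^2}{2\tau_n},\ \lambda_N^2\Big\}\le\frac s{L+s}.
\]
The least value of the left side is $1/\theta_N^2$~\cite[Lemma 3.1]{GJP}. Here the $\theta_n$ are positive, with $\theta_0=1$, $\theta_n^2-\theta_n=\theta_{n-1}^2$ for $0<n<N$, and $\theta_N^2-\theta_N=2\theta_{N-1}^2$. Thus $\Risk=LD^2/(2(\theta_N^2-1))\sim LD^2/N^2$, which is the rate of OptISTA~\cite{JDR}.

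\subsection{The Sharp Constant for Cyclic Passes}\label{sec:cyclic}
Consider $m$ terms that are each $L$-smooth, with $P$ calls to each. Spending these calls on full gradients gives the error $(1+o(1))\,mLD^2/P^2$. Deterministic incremental methods cannot improve its order~\cite{WS16}. The next theorem gives the exact gain from calling the terms in turn. Its proof is deferred to Appendix~\ref{app:cyclic}.

\begin{theorem}\label{thm:cyclic}
Let $L_k=L$ and $\beta_k=M_k=\infty$ for all $k$. Call one term per round in cyclic order, for $N=mP$ rounds. Then, for fixed $m$,
\[
\lim_{P\to\infty}\frac{P^2\,\Risk}{LD^2}=\frac{I_m^2}{2},\qquad
I_m=\int_0^1\sqrt{\frac1{2y}+\frac{(m-1)(m-2)}{12m\,y(2-y)}}\;dy .
\]
In particular, $I_2^2/2=1$, and $I_m^2/(2m)\to\pi^2/96$ as $m\to\infty$.
\end{theorem}

So alternating between two smooth terms minimizes their sum as accurately, to leading order, as $P$ calls can minimize just one of them. For many terms, the optimal cyclic method needs about a third as many passes as the optimal full-gradient method.

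\appendix
\section{Deferred Proof for Minimax Theory}\label{app:free}
\begin{proof}[\bf Proof of Corollary~\ref{cor:free}]
The upper bound is Theorem~\ref{thm:main}(a). For the lower bound, fix $\eps\in(0,1)$. Let $f=\sum_kf_k$ come from Section~\ref{sec:lower}, and define
\[
\psi(y)=\inf_{x\in V_N}f(x)-\min_{\|x\|\le y}f(x).
\]
This function is concave and nondecreasing. By~\eqref{eq:gap}, we may arrange that $\psi(D)\ge(1-\eps^2)\Risk$.

Run with $r=0$, Algorithm~\ref{alg:main} outputs a point of $V_N$. So Theorem~\ref{thm:upper} gives $\psi(D')\le(1+\eps)^2\Risk$ for $D'=(1+\eps)D$. By concavity, the slope of $\psi$ beyond $D'$ is at most
\[
\frac{\psi(D')-\psi(D)}{\eps D}\le H:=\frac{2(1+\eps)\Risk}{D}.
\]
Hence $f(x)+H\max\{\|x\|-D',0\}$ has a global minimizer of norm at most $D'$. Its suboptimality on $V_N$ is at least $\psi(D')\ge(1-\eps^2)\Risk$.

Add this penalty to $f_m$. Its subgradients at $x$ are multiples of $x$, so span methods still end in $V_N$. It increases $\beta_m$ and $M_m$ by a factor of at most $1+H/G$. Replace $x$ by $(1+\eps)x$ and divide every term by $(1+\eps)^2(1+H/G)$. The result is an instance of $\mathtt P$ with $r=0$. Letting $\eps\to0$ proves the claim.
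\end{proof}

\section{Deferred Proof for Algorithm Design}\label{app:cyclic}
\begin{proof}[\bf Proof of Theorem~\ref{thm:cyclic}]
By scaling, take $L=D=1$. Then $\Risk=s/2$, where $s$ is the least value of $\max_nK_n$. Put
\[
\sigma=\sum_{l=1}^{m-1}\Big(\frac lm-\frac12\Big)^2=\frac{(m-1)(m-2)}{12m},\qquad\Omega(y)=\frac1{2y}+\frac{\sigma}{y(2-y)},
\]
so that $I_m=\int_0^1\sqrt\Omega$. We show that $P\sqrt s\to I_m$. Implied constants may depend on $m$.

Given certificates, let $\vartheta_n$ be the value of $\tau_n$ for the term called in round $n$, with $\vartheta_n=0$ for $n<0$. In round $n<N$, this term has
\[
\lambda=\vartheta_n-\vartheta_{n-m},\qquad A+B=2\Lambda-\lambda^2,\qquad B=\Lambda+\lambda(1-\vartheta_n),\qquad\Lambda\le\vartheta_n .
\]
The other terms, indexed by $l=1,\dots,m-1$, have $\tau=\vartheta_{n-l}$, $A=B=0$, and $C=\tau(2-\tau)$.

\emph{Upper bound.} Fix $\eps>0$. Choose a nondecreasing $C^1$ function $\Theta\colon[0,1]\to[0,1]$ that equals $x^3$ near $0$, equals $1$ near $1$, and satisfies $\Theta'\sqrt{\Omega(\Theta)}\le I_m+\eps$. Such a function exists because the last condition only bounds the slope of $x\mapsto\int_0^{\Theta(x)}\sqrt\Omega$. That map must rise from $0$ to $I_m$, and its slope is $O(\sqrt x)$ near $0$.

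Use chain flows with $\vartheta_n=\Theta((n+1)/N)$ for $0\le n<N$. For large $P$, every $\lambda_N^k$ vanishes, so $K_N=0$. For $n<N$, let $b=B/(A+B)\in[0,1]$ and $\xi=1-\vartheta_n+\lambda b$. Maximizing each $q_n^k-2\xi c$ over $\R^2$ gives
\[
K_n\le\frac{\lambda^2}{2\vartheta_n-\lambda^2}+\sum_{l=1}^{m-1}\frac{(\vartheta_n-\lambda b-\vartheta_{n-l})^2}{\vartheta_{n-l}(2-\vartheta_{n-l})}.
\]
A term with $\vartheta_{n-l}=0$ contributes zero, since then $n<m$, $b=1$, and $\xi=1$.

Every numerator is at most $\lambda^2$. Hence $K_n=O((n+1)/N^3)$ in the range where $\Theta$ is cubic. So for a small enough fixed $x_1>0$, we have $P^2K_n\le I_m^2$ whenever $n+1\le x_1N$. For the remaining $n$, uniformly as $P\to\infty$, we have $b\to\frac12$ and $P(\vartheta_n-\vartheta_{n-l})=\frac lm\Theta'(n/N)+o(1)$ for $1\le l\le m$. Therefore
\[
P^2K_n\le\Theta'(n/N)^2\,\Omega(\Theta(n/N))+o(1)\le(I_m+\eps)^2+o(1).
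\]
Thus $\limsup P\sqrt s\le I_m$.

\emph{Lower bound.} Take optimal certificates, so that $K_n\le s=O(P^{-2})$ for all $n$. Testing~\eqref{eq:R} with $c=0$ shows that every $\lambda_n^k$ is $O(1/P)$. Testing with opposite tilts on two terms and $\gamma=\max\{0,c\}$ shows that $|\tau_n^k-\tau_n^{k'}|=O(1/P)$. Both tests use only that $A,B,C$ are bounded. It follows that $|\vartheta_n-\vartheta_{n-1}|=O(1/P)$ and $\vartheta_{N-1}=1-O(1/P)$.

Fix $0=y_0<y_1<\dots<y_Q<1$. Implied constants may now depend on this partition. Let $n_0=0$, and for $i\ge1$ let $n_i$ be the first $n$ with $\vartheta_n>y_i$. Then $\vartheta_n=y_i+O(1/P)$ whenever $|n-n_i|\le m$.

Fix $i\ge1$, and put $y=y_i$ and $h=\sqrt{s/\Omega(y)}$. For $n_{i-1}\le n<n_i$, test $K_n$ with $(\gamma,c)=(h/(2y),0)$ for the called term and with
\[
c=\frac{h\,(l/m-1/2)}{y(2-y)},\qquad\gamma=\max\{0,c\}
\]
for the term indexed by $l$. These tilts sum to zero. All the values $\vartheta_{n-l}$ with $l\ge0$ are at most $y$, so
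\[
s\ge\frac hy(\vartheta_n-\vartheta_{n-m})+\frac{2h}{y(2-y)}\sum_{l=1}^{m-1}\Big(\frac lm-\frac12\Big)(\vartheta_n-\vartheta_{n-l})-h^2\Omega(y).
\]
Sum this over $n_{i-1}\le n<n_i$. The differences $\vartheta_n-\vartheta_{n-l}$ telescope to $l(y_i-y_{i-1})+O(1/P)$, and $\sum_{l=1}^{m-1}l(l/m-1/2)=m\sigma$. Dividing by $2\sqrt s$ gives
\[
(n_i-n_{i-1})\sqrt s\ge m(y_i-y_{i-1})\sqrt{\Omega(y_i)}-O(1/P).
\]
Now sum over $i$, use $n_Q\le mP$, and let $P\to\infty$. Refining the partition gives $\liminf P\sqrt s\ge I_m$.

Finally, $I_2=\sqrt2$. By dominated convergence,
\[
\frac{I_m}{\sqrt m}\to\frac1{\sqrt{12}}\int_0^1\frac{dy}{\sqrt{y(2-y)}}=\frac{\pi}{\sqrt{48}} .\qedhere
\]
\end{proof}

\end{document}
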